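# Contrarian e-values: the exact power of holdout tests with a limited number of null draws

Claude

*Autonomous unpublished manuscript*

## Abstract

The contrarian randomization test (CONTRA) has asymptotic power 1 when its fitted models are consistent. That guarantee has no rate, and reaching level $\alpha$ takes about $1/\alpha$ null datasets. We replace it with matching upper and lower bounds. For any fixed number $M$ of null datasets, we find the best exponential rate at which a test of level $e^{-nr}$ can miss an important covariate. An e-value built from a contrarian mixture attains this rate without any consistency assumption, and it strictly outperforms every test that relies only on exchangeability of the real and null data. For tests that sample adaptively, we find the largest expected log e-value at every sample size and budget, and the smallest number of draws that permits power 1. Our procedures control the false discovery rate in finite samples.

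## 1 INTRODUCTION

Controlled variable selection asks which of $d$ covariates are informative about a response $y$ once the others are known. It tests $x_j\perp y\mid x_{-j}$ for each $j$ while limiting the false discovery rate (FDR). Holdout randomization tests (HRTs) do this by comparing a model's loss on $n$ test points with its loss on $M$ null datasets, in which $x_j$ is redrawn given $x_{-j}$ (Candès et al., 2018; Tansey et al., 2018).

Sudarshan et al. (2021) proposed CONTRA, which uses the loss of an equal mixture of a model $\hat q_{\rm model}$ fitted to real data and a model $\hat q_{\rm null}$ fitted to null data. They show that its p-values are valid when the null draws are exact. Their main result, Proposition 2 of that paper, states that the power tends to 1 if both models are consistent.

A CONTRA p-value is at least $1/(M+1)$, so it tends to zero only if $M$ grows. This raises three questions. (1) How fast can the power tend to 1 with $M$ fixed? (2) Is there a statistic that achieves this rate, even without consistent models? (3) How many null draws does any test need?

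**Related Work.** When the covariate distribution is known exactly, Katsevich and Ramdas (2022) show that the likelihood statistic is most powerful among conditionally valid tests. Grünwald et al. (2024) show that the best growth rate of an e-value is the conditional mutual information. Error exponents for composite independence and Markov nulls on finite alphabets are given by Rényi informations (Tomamichel and Hayashi, 2018). None of these optimality results charges for null draws.

With finitely many draws, Shaer et al. (2023) and Grünwald et al. (2024) obtain e-values from exchangeability. Koning (2023) and Reyero-Lobo et al. (2026) give the log-optimal e-values for the exchangeability null. Bortolato (2026) and Forré and Brenner (2026) study how the growth of simulation-based e-values depends on the number of draws.

The closest work is Turner et al. (2021), who construct a log-optimal e-value for two-sample blocks of fixed sizes. For an integer number of draws, our statistic is theirs, applied conditionally at each test point. Our contributions concern its error exponents, the allocation of draws, and lower bounds for all tests. We also borrow the random partition idea of Shah and Peters (2020), the tilting argument of Blahut (1974), and the idea of sampling further only when the result is unclear (Besag and Clifford, 1991; Lalitha and Javidi, 2016).

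**Our contribution.**

1. We determine the optimal miss exponent with $M$ null datasets and attain it with a contrarian statistic (prop. 2). This is the sharp form of the power-1 theorem.
2. We show that exchangeability-based tests, including the log-optimal ones, are strictly suboptimal (prop. 3).
3. We determine the exact finite-sample value of a budget of adaptive draws (prop. 4).
4. We give one test that has both the smallest expected number of draws and the best miss exponent available with unlimited draws (prop. 5).

## 2 BACKGROUND

Fix $j$ and write $x=x_j$, $z=x_{-j}$ and $w=(y,z)$. All spaces are standard Borel. Let $q$ be the data law and $\kappa(\cdot\mid z)$ the law of $x$ given $z$. Assume that $y$ has a conditional density $q(y\mid x,z)$ with respect to a $\sigma$-finite measure, and set
$$L(x,w)=\frac{q(y\mid x,z)}{q(y\mid z)},\qquad q(y\mid z)=\int q(y\mid x,z)\,\kappa(dx\mid z).$$
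Put $L=1$ where the denominator is $0$ or $\infty$.

Given $w$, a null draw has law $p_0=\kappa(\cdot\mid z)$ and the real covariate has law $p_1=Lp_0$. We write $\mathbb E_0,\mathbb E_1$ for integrals over $x$ under $p_0,p_1$ with $w$ fixed, and $P_0,P_1$ for the corresponding joint laws of $(x,w)$. The covariate is important exactly when
$$I=\mathbb E\,\mathrm{KL}(p_1\|p_0)\in[0,\infty]$$
is positive. We call $z$ *diffuse* if its law has no atoms, as when one of its coordinates is continuous. We write $[u]_c$ for $u$ clipped to $[1/c,c]$.

**Sampling tests.** A *sampling test* sees $n$ iid test points and may randomize. It may call a black-box sampler at adaptively chosen locations $z'$, and each call returns a fresh draw from $\kappa(\cdot\mid z')$. Let $N$ be the number of calls. The training data are held fixed.

The test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every null scenario. A null scenario is any law with $x\perp y\mid z$, together with a sampler for its own conditional law of $x$ given $z$. This is the guarantee that CONTRA provides. An *e-value* is a nonnegative output with mean at most 1 under every null scenario. We write $\beta_n$ for the probability of not rejecting under $q$. Our lower bounds allow the test to be tailored to $q$.

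**Tests with $M$ null datasets.** An *$M$-test* makes exactly $M$ calls at each $z_i$. It sees $n$ iid blocks $(w,x_0,\dots,x_M)$, in which $x_0$ is real and the rest are null. We call it *exchangeable* if it keeps its level whenever $x_0,\dots,x_M$ are exchangeable given $w$. CONTRA, all HRTs, and the exchangeability e-values cited above are of this kind.

## 3 CONTRARIAN E-VALUES

Under the null, the entries of a block are conditionally iid, which is more than exchangeable. A contrarian mixture can exploit the difference.

**Building the statistic.** A *design* consists of a ratio $\ell(x,w)\ge0$ and an allocation $m(w)\ge0$. Put
$$f=\frac{(1+m)\ell}{\ell+m},\qquad g=\frac{1+m}{\ell+m},$$
with $f=g=1$ if $\ell=m=0$. At test point $i$, round $m(w_i)$ at random to a neighbouring integer $N_i$ with mean $m(w_i)$. Take $N_i$ null draws $\tilde x_{it}$ and compute
$$s_i=f(x_i,w_i)\prod_{t=1}^{N_i}g(\tilde x_{it},w_i),\qquad S(m,\ell)=\prod_{i=1}^n s_i. \tag{1}$$
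For the fitted ratio $\hat L=\hat q_{\rm model}/\hat q_{\rm null}$, these factors are
$$f=\frac{\hat q_{\rm model}}{\hat q_{\rm mix}},\qquad g=\frac{\hat q_{\rm null}}{\hat q_{\rm mix}},\qquad \hat q_{\rm mix}=\frac{\hat q_{\rm model}+m\,\hat q_{\rm null}}{1+m}.$$
At $m=1$, this is CONTRA's mixture.

To avoid assumptions on the models, we use a list of designs $(m_k,\ell_k)$ with $m_k\le k$ and $1/k\le\ell_k\le k$. The list may contain anything fitted on the training data. We require it to contain every pair of step functions $m\ge0$, $\ell>0$, each at a position that does not depend on $n$. A step function is a rational-valued simple function on a fixed countable algebra generating the Borel sets. These functions are dense in $L^1$ of every finite measure. Define
$$\bar S_M=\sum_{k\le\log n}2^{-k}S(M,\ell_k),$$
with all terms computed from the same $M$ null datasets.

### 3.1 Contrarian e-values control FDR and achieve the optimal power

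**Finite sample FDR.** The e-BH procedure selects the $k$ largest of $d$ e-values, where $k$ is the largest index such that the $k$th largest is at least $d/(\tau k)$. Its FDR is at most $\tau$ under arbitrary dependence (Wang and Ramdas, 2022).

**Proposition 1.** *For every design, $S(m,\ell)$ is an e-value, and so is $\bar S_M$. Hence e-BH applied to these statistics controls the FDR in finite samples.*

The proof, in appendix A.1, uses the identity $f+mg=1+m$. Every covariate whose e-value is at least $1/\alpha$, with $\alpha=\tau/d$, is selected. We therefore study levels $\alpha=e^{-nr}$.

**Optimal power.** Let $\nu_m=(p_1+mp_0)/(1+m)$ and define
$$J(m,w)=\mathrm{KL}(p_1\|\nu_m)+m\,\mathrm{KL}(p_0\|\nu_m),\qquad J_M=\mathbb E\,J(M,w),$$
with $J(0,w)=0$. For $\rho>0$ and the constant allocation $m=M$, define
$$\Phi_M(\rho)=-\log\inf_\ell\mathbb E\Big[\mathbb E_1f^{-\rho}\,\big(\mathbb E_0g^{-\rho}\big)^M\Big],\qquad \mathcal E_M(r)=\sup_{\rho>0}\{\Phi_M(\rho)-\rho r\}. \tag{2}$$
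Write $\gamma=1/(1+\rho)$. We will show that the infimum is attained at $\ell^*=\theta(w)L^\gamma$, where $\theta(w)$ solves
$$\mathbb E_0\big[(\theta L^\gamma+M)^\rho(\theta L^\gamma-1)\big]=0. \tag{3}$$
The function $\mathcal E_M$ is convex and nonincreasing, with values in $[0,\infty]$. It therefore equals its left limit $\mathcal E_M(r-)$ at all but at most one $r>0$.

**Proposition 2.** *Fix an integer $M\ge1$ and $r>0$, and let $\alpha=e^{-nr}$.*

*(a) For every $q$ and any fitted models, the test $\{\bar S_M\ge1/\alpha\}$ satisfies*
$$\liminf_n-\tfrac1n\log\beta_n\ge\mathcal E_M(r).$$

*(b) If $z$ is diffuse, every sequence of level-$\alpha$ $M$-tests satisfies*
$$\limsup_n-\tfrac1n\log\beta_n\le\mathcal E_M(r-),$$
*and its power tends to 0 when $r>J_M$.*

*(c) $\mathcal E_M(r)>0$ if and only if $r<J_M$, and $J_M>0$ for every important covariate.*

*(d) If $\hat L\to L$ in $P_0$-probability, the fitted models alone reach the threshold $J_M$:*
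$$\tfrac1n\log\sum_{c=1}^\infty2^{-c}S(M,[\hat L]_c)\ge J_M-o_P(1).$$

Thus a single null dataset gives power 1, with both errors exponentially small. The hypothesis of (d) follows by Pinsker's inequality from the KL convergence that Sudarshan et al. assume in their proof.

For the lower bound, we show that a valid test must also keep its level when each location has its own hidden null law. We then identify the least favourable such law using eq. (3). The proof is in appendix A.3.

**Exchangeability loses power.** The next result applies to every important covariate.

**Proposition 3.** *Suppose $I>0$, and define*
$$J_M^{\rm ex}=\mathbb E\log\frac{(M+1)L(x_0,w)}{\sum_{t=0}^ML(x_t,w)}.$$
*Then $J_M^{\rm ex}<J_M$. Any sequence of exchangeable $M$-tests of level $e^{-nr}$ has power tending to 0 if $r>J^{\rm ex}_M$. If $0<r<J_M$ and $\mathcal E_M(r-)<\infty$, it also satisfies*
$$\limsup_n-\tfrac1n\log\beta_n<\mathcal E_M(r).$$

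The reason is that shuffling one real value among $M$ null values makes the entries negatively correlated. The resulting law is exchangeable, but it is not a mixture of iid laws. The proof is in appendix A.4.

### 3.2 Contrarian e-values use the fewest null draws

Draws are more useful at some test points than at others. For real $M\ge0$, define
$$C(M)=\sup\big\{\mathbb E\,J(m(w),w):\ m\ge0,\ \mathbb E\,m(w)\le M\big\}.$$
This function is finite, concave and nondecreasing, with supremum $I$ (lemma 1).

**Proposition 4.** *Let $z$ be diffuse, $n\ge1$ and $M>0$.*

*(a) Among all e-values $S$ computed with $\mathbb EN\le nM$ adaptive calls,*
$$\sup\mathbb E\log S=nC(M),$$
*where expectations are under $q$. The statistics (1) approach this supremum.*

*(b) For every level-$\alpha$ sampling test and every $t>0$,*
$$\mathbb P(\text{reject},\,N\le nM)\le\alpha\,e^{nC(M)+1+M+t}+\frac{n(1+M)\{2+\log^2(n+1)\}}{t^2}.$$

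The proof, in appendix A.5, chooses the mixture weights so that no call at any location yields more than a fixed amount of evidence on average.

**A two-stage test.** For $0<r<I$, let $M^*(r)=\inf\{M:C(M)>r\}$. Define $\mathcal E_\infty$ as in eq. (2), using
$$\Phi_\infty(\rho)=-\log\mathbb E\big[(\mathbb E_0L^\gamma)^{1+\rho}\big].$$
This is the conditional form of Gallager's (1965) function. The following test uses no knowledge of $q$. Let $\alpha=e^{-nr}$ and $\delta_n=n^{-1/8}$.

1. Take one null draw $\tilde x$ at each of the first $\lceil\sqrt n\rceil$ points. For each design $k\le\log n$, let $\hat G_k$ be the average of $\log f(x,w)+m_k(w)\log g(\tilde x,w)$, and let $\hat B_k$ be the average of $m_k(w)$.
2. Among designs with $\hat G_k\ge r+3\delta_n$, choose one minimizing $\hat B_k$. Compute its statistic $S'$ on the remaining points. If there is no such design, set $S'=1$.
3. If $S'\ge2/\alpha$, output $S'/2$. Otherwise draw $n$ fresh null datasets and output $(S'+\bar S_n)/2$. Reject if the output is at least $1/\alpha$.

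**Proposition 5.** *Let $0<r<I$ and $\alpha=e^{-nr}$.*

*(a) The output of this test is an e-value, and*
$$\limsup_n\frac{\mathbb EN}n\le M^*(r),\qquad\liminf_n-\tfrac1n\log\beta_n\ge\mathcal E_\infty(r)>0.$$

*(b) Every sequence of level-$\alpha$ sampling tests, with any number of calls, satisfies $\limsup_n-\frac1n\log\beta_n\le\mathcal E_\infty(r-)$.*

*(c) If $z$ is diffuse, every such sequence with power tending to 1 satisfies $\liminf_n\mathbb EN/n\ge M^*(r)$.*

CONTRA needs at least $n(e^{nr}-1)$ draws to reject at this level. The optimal number is $nM^*(r)$ to first order, and using that few costs nothing in the miss exponent. The proof is in appendix A.6.

## 4 EXAMPLES

**An xor response.** Let the covariates be independent standard normals and let $y=\mathbb 1\{x_1x_2>0\}$, an idealized version of a benchmark of Sudarshan et al. For the first covariate, $L$ equals 2 on one half-line and 0 on the other. Hence $I=\log2$ and, for almost every $w$,
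$$J(m,w)=j(m):=\log\frac{2(1+m)}{2+m}+\frac m2\log\frac{(1+m)^2}{m(2+m)}.$$
With one null dataset, $J_1=\frac32\log\frac43\approx0.432$, while $J_1^{\rm ex}=\frac12\log2\approx0.347$. For $r$ between these values, the contrarian e-value has power tending to 1 and every exchangeable test has power tending to 0.

**A strong signal.** Suppose $y$ reveals which of $k$ equally likely cells contains $x$. Then $J_1\to2\log2$ as $k\to\infty$, whereas $J_1^{\rm ex}\le\log2$.

**A localized signal.** Suppose the xor rule holds only on a set of $z$ of probability $\pi$, and $y$ is a fair coin elsewhere. Null datasets give $J_M=\pi j(M)$. The same number of draws, optimally allocated, gives $C(M)=\pi j(M/\pi)$.

## 5 DISCUSSION

The contrarian mixture was introduced to make p-values conservative. It also describes the least favourable null for a test that learns about the covariate law only through draws, and this makes it the basis of an optimal statistic.

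Like the validity result of Sudarshan et al., ours assumes an exact sampler. The lower bounds concern the test of one covariate at a given level, and do not cover every FDR procedure. The exponents are for fixed $q$. The step functions serve to remove assumptions, and performance at moderate $n$ will depend on the fitted models. The optimal miss exponent of adaptive tests under a hard cap on $N$, rather than a bound on $\mathbb EN$, is not determined here.

## References

Besag, J. and Clifford, P. (1991). Sequential Monte Carlo p-values. *Biometrika*.

Blahut, R. (1974). Hypothesis testing and information theory. *IEEE Trans. Inf. Theory*.

Bortolato, E. (2026). Betting against the simulator: Monte Carlo e-processes under adaptive actions. arXiv:2611.37583.

Candès, E., Fan, Y., Janson, L., and Lv, J. (2018). Panning for gold: model-X knockoffs for high dimensional controlled variable selection. *JRSS B*.

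Forré, P. and Brenner, L. (2026). Anytime-valid simulation-based hypothesis testing. arXiv:2610.08210.

Gallager, R. (1965). A simple derivation of the coding theorem and some applications. *IEEE Trans. Inf. Theory*.

Grünwald, P., Henzi, A., and Lardy, T. (2024). Anytime-valid tests of conditional independence under model-X. *JASA*.

Katsevich, E. and Ramdas, A. (2022). On the power of conditional independence testing under model-X. *Electron. J. Stat.*

Koning, N. (2023). Measuring evidence against exchangeability and group invariance with e-values. arXiv:2310.01153.

Lalitha, A. and Javidi, T. (2016). Reliability of sequential hypothesis testing can be achieved by an almost-fixed-length test. *ISIT*.

Reyero-Lobo, A., Meziu, M., Arias, S. U., and Grünwald, P. (2026). Sequential conditional independence testing with machine learning models. arXiv:2610.11388.

Shaer, S., Maman, G., and Romano, Y. (2023). Model-X sequential testing for conditional independence via testing by betting. *AISTATS*.

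Shah, R. and Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.*

Sudarshan, M., Puli, A., Subramanian, L., Sankararaman, S., and Ranganath, R. (2021). CONTRA: Contrarian statistics for controlled variable selection. *AISTATS*.

Tansey, W., Veitch, V., Zhang, H., Rabadan, R., and Blei, D. (2018). The holdout randomization test. arXiv:1811.00645.

Tomamichel, M. and Hayashi, M. (2018). Operational interpretation of Rényi information measures via composite hypothesis testing against product and Markov distributions. *IEEE Trans. Inf. Theory*.

Turner, R., Ly, A., and Grünwald, P. (2021). Generic e-variables for exact sequential k-sample tests that allow for optional stopping. arXiv:2106.02693.

Wang, R. and Ramdas, A. (2022). False discovery rate control with e-values. *JRSS B*.

## A PROOFS

### A.1 Proof of prop. 1

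Fix a null scenario and condition on $w_i$. If $m=0$, then $s_i=1$. Otherwise let $a$ and $b$ be the means of $f$ and $g$ under the scenario's sampler, so that $a+mb=1+m$. The real value and the null draws are iid from that sampler. Using $u\le e^{u-1}$ on each factor,
$$\mathbb E[s_i\mid w_i]=a\,b^{\lfloor m\rfloor}\{1+(m-\lfloor m\rfloor)(b-1)\}\le e^{a-1+m(b-1)}=1.$$
The $s_i$ are independent, so $\mathbb ES\le1$. The weights in $\bar S_M$ sum to at most 1. ∎

### A.2 Three lemmas

Call a design *$c$-bounded* if $m\le c$ and $1/c\le\ell\le c$. Then $f,g\in[1/c,c]$. Its *gain* is
$$G(m,\ell)=\mathbb E\log s_1=\mathbb E\,\mathbb E_0[L\log f+m\log g].$$

**Lemma 1.**

*(i) $J(m,w)$ is concave and nondecreasing in $m$, is at most $m+1$, and tends to $\mathrm{KL}(p_1\|p_0)$ as $m\to\infty$. Hence $C$ is finite, concave and nondecreasing, and $\sup_MC(M)=\lim_MJ_M=I$.*

*(ii) For bounded designs, $G(m,\ell)\le\mathbb EJ(m(w),w)=\lim_{c\to\infty}G(m,[L]_c)$.*

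*(iii) On $c$-bounded designs, $G$ is continuous under convergence in $P_0$-probability.*

*Proof.* (i) For $m>0$ and any law $\nu$,
$$\mathrm{KL}(p_1\|\nu)+m\,\mathrm{KL}(p_0\|\nu)=J(m,w)+(1+m)\mathrm{KL}(\nu_m\|\nu).$$
So $J$ is an infimum of nondecreasing affine functions of $m>0$. Concavity and monotonicity extend to $m=0$ because $J\ge0=J(0,w)$. Taking $\nu=p_0$ gives $J\le\mathrm{KL}(p_1\|p_0)$. The matching limit follows from $J\ge\mathrm{KL}(p_1\|\nu_m)$ and lower semicontinuity. Also, $J\le\log(1+m)+m\log(1+1/m)\le m+1$. The claims about $C$ and $J_M$ follow by averaging allocations and by monotone convergence.

(ii) As a function of $\ell$, the integrand $L\log f+m\log g$ vanishes at $\ell=1$ and has derivative $m(L-\ell)/\{\ell(\ell+m)\}$. It is therefore maximized at $\ell=L$, where its $\mathbb E_0$-mean is $J$. It increases as $\ell$ moves from 1 toward $L$, so monotone convergence applies.

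(iii) The functions $\log f$ and $m\log g$ are bounded and continuous in $(m,\ell)$, and $P_1\ll P_0$. ∎

A *pseudo-null* is specified by a diffuse law for $z$, a measurable map $F(z,u)$, and a kernel $\nu(\cdot\mid z,u)$. Each distinct location, whether a test point or a query, receives an independent uniform label $u$ when first encountered. At a test point, $y=F(z,u)$ and $x\sim\nu(\cdot\mid z,u)$. Calls at any location return independent draws from $\nu(\cdot\mid z,u)$, using that location's label.

**Lemma 2.** *Under a pseudo-null, an e-value has mean at most 1 and a level-$\alpha$ test rejects with probability at most $\alpha$. A run that does not terminate counts as output 0.*

*Proof.* Take nested finite partitions $\Pi_k$ of the $z$-space that separate points. Give each cell of $\Pi_k$ an independent uniform label, and use it for all locations in that cell. Given these labels, $y$ is a function of $z$ and the sampler is the conditional law of $x$ given $z$. This is a null scenario, so the bounds hold. They still hold after averaging over the labels.

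Couple this experiment with the pseudo-null as follows. Give the $t$th distinct cell encountered the same label as the $t$th distinct location, and share all other randomness. Let $A_k$ be the event that the pseudo-null run terminates and its distinct locations lie in distinct cells. The two runs agree on $A_k$. A terminating run visits finitely many locations, so $A_k$ increases to the event of termination. Monotone convergence gives the result. ∎

Under a pseudo-null the $z_i$ are almost surely distinct, so the labelled test points are iid.

For a law $P$, call $(Q,s)$ a *$\rho$-pair with value $\Phi$* if $Q$ is a probability law and
$$s\ge0,\qquad\mathbb E_Qs=1,\qquad dP/dQ=e^{-\Phi}s^{1+\rho}.$$

**Lemma 3.**

*(i) For a $\rho$-pair, every $s'\ge0$ with $\mathbb E_Qs'\le1$ satisfies $\mathbb E_P(s')^{-\rho}\ge e^{-\Phi}$. Equality holds exactly when $s'=s$ $Q$-a.s.*

*Now let $\mathcal Q$ be a convex set of laws, and let tests $\varphi_n$ satisfy $\mathbb E_{Q^n}\varphi_n\le e^{-nr}$ for all $Q\in\mathcal Q$.*

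*(ii) If $\mathrm{KL}(V\|Q)<r$ for some $Q\in\mathcal Q$, then $\mathbb E_{V^n}\varphi_n\to0$.*

*(iii) Suppose that for each $\rho>0$ there is a $\rho$-pair with $Q\in\mathcal Q$ and value $\Phi(\rho)$. Put $\mathcal E(r)=\sup_{\rho>0}\{\Phi(\rho)-\rho r\}$. Then*
$$\limsup_n-\tfrac1n\log\mathbb E_{P^n}(1-\varphi_n)\le\mathcal E(r-).$$

*Proof.* (i) Let $V=sQ$. Then $\mathbb E_P(s')^{-\rho}=e^{-\Phi}\mathbb E_V(s'/s)^{-\rho}$ and $\mathbb E_V(s'/s)\le1$. Apply Jensen's inequality. Equality requires $s'=s$ on $\{s>0\}$, and then $\mathbb E_Qs'\le1$ forces $s'=0$ elsewhere.

(ii) For $\mathrm{KL}(V\|Q)<r'<r$, the law of large numbers gives
$$\mathbb E_{V^n}\varphi_n\le e^{n(r'-r)}+V^n\Big(\sum_i\log\frac{dV}{dQ}>nr'\Big)\to0.$$

(iii) Let $\mathcal K\subset[0,\infty)^2$ consist of the points $(a,b)$ such that $\mathrm{KL}(V\|Q)\le a$ and $\mathrm{KL}(V\|P)\le b$ for some $V$ and some $Q\in\mathcal Q$. This set is closed upward. It is convex because KL is jointly convex.

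For a $\rho$-pair and $V=sQ$,
$$\rho\log\frac{dV}{dQ}+\log\frac{dV}{dP}=\Phi(\rho)\qquad V\text{-a.s.}$$
Both logarithms have integrable negative parts, so both are integrable. Hence $\mathcal K$ contains a point with $\rho a+b=\Phi(\rho)$.

Fix $r'<r$ with $\mathcal E(r')<\infty$; if there is none, the claim is trivial. Suppose $(r',\mathcal E(r'))$ lies outside the closure of $\mathcal K$. Then a linear functional with nonnegative coefficients strictly separates it from $\mathcal K$. Since $\mathcal K\subset[0,\infty)^2$, we may increase both coefficients slightly to make them positive. For their ratio $\rho$, we get $\Phi(\rho)>\rho r'+\mathcal E(r')$, which contradicts the definition of $\mathcal E$.

So for each $\delta>0$ there are $V$ and $Q\in\mathcal Q$ with $\mathrm{KL}(V\|Q)<r$ and $\mathrm{KL}(V\|P)<b:=\mathcal E(r')+\delta$. By (ii) and the law of large numbers,
$$\mathbb E_{P^n}(1-\varphi_n)\ge e^{-nb}\Big\{\mathbb E_{V^n}(1-\varphi_n)-V^n\Big(\sum_i\log\frac{dV}{dP}>nb\Big)\Big\}=e^{-nb}(1-o(1)).$$
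Let $\delta\downarrow0$ and $r'\uparrow r$. ∎

### A.3 Proof of prop. 2

Let $P=q(dw)\,p_1\otimes p_0^{\otimes M}$ be the block law. Fix $\rho>0$, and write $\Psi_M(\ell)=\mathbb E_Ps_1^{-\rho}$ for the expectation in eq. (2).

**The optimal ratio.** The left side of eq. (3) is continuous in $\theta$, since its integrand is locally dominated by a multiple of $1+L$. It is negative at $\theta=0$ and tends to $\infty$ by Fatou's lemma. Let $\theta(w)$ be its smallest root, which is positive and measurable. Let $f,g,s^*$ correspond to $\ell^*=\theta L^\gamma$.

Since $1-g=(\ell^*-1)/(\ell^*+M)$, eq. (3) says that
$$B:=\mathbb E_0g^{-\rho}=\mathbb E_0g^{-1-\rho}.$$
Define the probability law $\nu=g^{-1-\rho}p_0/B$. Then $\int g\,d\nu=1$, and $f+Mg=1+M$ gives $\int f\,d\nu=1$. Using $L=\{f/(\theta g)\}^{1+\rho}$,
$$\frac{d(p_1\otimes p_0^{\otimes M})}{d\nu^{\otimes(M+1)}}=\psi\,(s^*)^{1+\rho},\qquad\psi(w)=B^{M+1}\theta^{-1-\rho}>0.$$
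Lemma 3(i), applied given $w$ with $s'=1$, shows that $\psi\le1$. Set
$$Q_\rho=\frac{\psi(w)\,q(dw)}{\mathbb E\psi}\,\nu^{\otimes(M+1)}. \tag{4}$$
Then $(Q_\rho,s^*)$ is a $\rho$-pair with value $-\log\mathbb E\psi$. By the calculation in A.1, the block statistic of any ratio $\ell$ has $Q_\rho$-mean at most 1. Lemma 3(i) now shows that $\ell^*$ minimizes $\Psi_M$, and that the value of the pair is $\Phi_M(\rho)$.

**Approximation by step functions.** Let $A=\mathbb E_1f^{-\rho}$. We have $AB^M=\psi\le1$, $A\ge(1+M)^{-\rho}$ and $B\ge(1+1/M)^{-\rho}$. So $A$ and $B$ are bounded uniformly in $w$.

Clipping $\ell^*$ moves $f$ and $g$ toward 1. The clipped versions of $f^{-\rho}$ and $g^{-\rho}$ are thus dominated by $1+f^{-\rho}$ and $1+g^{-\rho}$. Dominated convergence, first in $x$ and then in $w$, gives $\Psi_M([\ell^*]_c)\to\Psi_M(\ell^*)$.

Next, for ratios in $[1/c,c]$,
$$|\Psi_M(\ell)-\Psi_M(\ell')|\le K_{c,\rho}\,\|\ell-\ell'\|_{L^1(P_0+P_1)}, \tag{5}$$
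with a constant that does not depend on $M$. Indeed, $f^{-\rho}$ is bounded and Lipschitz in $\ell$, uniformly in $M$. Also, $g^{-\rho}=\{1+(\ell-1)/(M+1)\}^\rho$ is at most $e^{\rho c/(M+1)}$ and has Lipschitz constant $O(1/M)$, which offsets the $M$th power. It follows that the infimum of $\Psi_M$ over positive step functions is $e^{-\Phi_M(\rho)}$.

**Part (a).** For a step function $\ell_k$ and $\log n\ge k$, Markov's inequality gives
$$\mathbb P(\bar S_M<2e^{nr})\le\mathbb P\big(S(M,\ell_k)<2^{k+1}e^{nr}\big)\le(2^{k+1}e^{nr})^\rho\,\Psi_M(\ell_k)^n. \tag{6}$$
Take logarithms, divide by $n$, let $n\to\infty$, and then optimize over $k$ and $\rho$.

**Part (b).** Let $\mathcal Q$ be the set of finite mixtures of block laws $\mu(dw)\,\nu_w^{\otimes(M+1)}$, where $\mu\ll q(dw)$ and $\nu_w$ is any kernel. Each such mixture arises from a pseudo-null: its $z$-marginal is diffuse, and given $z$ the label can generate both $y$ and the mixture component. By lemma 2, the tests keep their level on $\mathcal Q$. Lemma 3(iii) and eq. (4) give the exponent bound.

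The law $Q^\circ=q(dw)\,\nu_M^{\otimes(M+1)}$ lies in $\mathcal Q$, and $\mathrm{KL}(P\|Q^\circ)=J_M$. By lemma 3(ii), the power tends to 0 when $r>J_M$.

**Part (c).** For ratios in $[1/c,c]$, Jensen's inequality and lemma 1 give $-\log\Psi_M(\ell)\le\rho G(M,\ell)\le\rho J_M$. Hence $\mathcal E_M(r)=0$ for $r\ge J_M$.

If $r<J_M$, choose such an $\ell$ with $G(M,\ell)>r$. The function $\rho\mapsto-\log\Psi_M(\ell)$ vanishes at 0 and has derivative $G(M,\ell)$ there, so $\mathcal E_M(r)>0$. Finally, $J_M=0$ only if $p_1=p_0$ for almost every $w$.

**Part (d).** Given $\delta>0$, choose $c$ with $G(M,[L]_c)>J_M-\delta$. By lemma 1(iii), $G(M,[\hat L]_c)\to G(M,[L]_c)$ in probability. Given the training data, $\log S(M,[\hat L]_c)$ is a sum of iid terms bounded by $(M+1)\log c$. Chebyshev's inequality completes the proof. ∎

### A.4 Proof of prop. 3

Draw from $a\otimes b^{\otimes M}$ and permute the coordinates uniformly at random. For any set $H$, direct calculation gives
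$$\mathrm{Cov}\big(\mathbb 1_H(x_0),\mathbb 1_H(x_1)\big)=-\frac{\{a(H)-b(H)\}^2}{(M+1)^2}. \tag{7}$$
So the symmetrized law is a product only if $a=b$.

**The threshold.** Let $\bar P$ be the symmetrization of $P$, so that $\mathrm{KL}(P\|\bar P)=J_M^{\rm ex}$. Since $d\bar P/dQ^\circ$ is symmetric,
$$J_M=\mathrm{KL}(P\|Q^\circ)=J_M^{\rm ex}+\mathrm{KL}(\bar P\|Q^\circ).$$
The last term is positive by eq. (7). Lemma 3(ii), with $\mathcal Q$ the set of exchangeable block laws, gives the claim about power.

**The exponent.** Define
$$R=q(dw)\,p_0^{\otimes(M+1)},\qquad D=\frac1{M+1}\sum_{t=0}^ML(x_t,w)^\gamma,\qquad s^{\rm ex}=\frac{L(x_0,w)^\gamma}{D},$$
with $s^{\rm ex}=1$ if $D=0$. The average of $s^{\rm ex}$ over permutations is 1, and $dP/dR=D^{1+\rho}(s^{\rm ex})^{1+\rho}$. So $s^{\rm ex}$ and the exchangeable law proportional to $D^{1+\rho}R$ form a $\rho$-pair. Its value is
$$\Phi^{\rm ex}(\rho)=-\log\mathbb E_RD^{1+\rho}=-\log\mathbb E_P(s^{\rm ex})^{-\rho}.$$
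Since $D^{1+\rho}\le\sum_tL(x_t,w)$, this function is continuous on $[0,\infty)$. It vanishes at 0.

Apply lemma 3(i) to the pair (4) with $s'=s^{\rm ex}$. It gives $\Phi^{\rm ex}(\rho)\le\Phi_M(\rho)$, with equality only if $s^*=s^{\rm ex}$ $Q_\rho$-a.s. In that case the symmetrization of $(f\nu)\otimes(g\nu)^{\otimes M}$ would be $\nu^{\otimes(M+1)}$ for almost every $w$. Eq. (7) would force $f=g$, so $L$ would be $p_0$-a.s. constant and $I$ would be 0. Hence $\Phi^{\rm ex}(\rho)<\Phi_M(\rho)$ for every $\rho>0$.

Define $\mathcal E^{\rm ex}$ from $\Phi^{\rm ex}$ as in eq. (2). By assumption, $\mathcal E^{\rm ex}(r')\le\mathcal E_M(r')<\infty$ for some $r'<r$. Thus $\mathcal E^{\rm ex}$ is continuous at $r$, and $\Phi^{\rm ex}(\rho)-\rho r\to-\infty$ as $\rho\to\infty$. So either $\mathcal E^{\rm ex}(r)=0$, or its supremum is attained at some $\rho>0$. In both cases $\mathcal E^{\rm ex}(r)<\mathcal E_M(r)$. Lemma 3(iii) completes the proof. ∎

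### A.5 Proof of prop. 4

For a bounded design, $\mathbb EN=n\,\mathbb Em$ and $\mathbb E\log S=nG(m,\ell)$. Truncating $m$ and applying lemma 1 shows that these statistics approach $nC(M)$. It remains to prove the upper bounds.

**A least favourable mixture.** Let $\lambda_0\ge0$ be a supergradient of $C$ at $M$. Fix $\epsilon\in(0,1]$, put $\lambda=\lambda_0+\epsilon$, and define
$$m(w)=\min\{m\ge\epsilon:\ \mathrm{KL}(p_0\|\nu_m)\le\lambda\}.$$
The divergence is continuous in $m>0$ and at most $1/m$. So $m(w)$ is well defined, measurable and at most $1/\epsilon$. Write $\nu=\nu_{m(w)}$, $f=dp_1/d\nu$ and $g=dp_0/d\nu$.

Where $m>\epsilon$, we have $\mathrm{KL}(p_0\|\nu)=\lambda$, and so $\mathrm{KL}(p_1\|\nu)\le J(m,w)-\lambda_0m$. Where $m=\epsilon$, we have $\mathrm{KL}(p_1\|\nu)\le\log(1+\epsilon)\le\epsilon$. With $M'=\mathbb E[m\mathbb 1\{m>\epsilon\}]$, this gives
$$a:=\mathbb E\,\mathrm{KL}(p_1\|\nu)\le C(M')-\lambda_0M'+\epsilon\le C(M)-\lambda_0M+\epsilon.$$
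Therefore
$$a+\lambda M\le C(M)+\epsilon(1+M). \tag{8}$$

Both $f$ and $g$ are at most $1+1/\epsilon$. Also $\mathbb E_1(1/f)\le1$ and $\mathbb E_0(1/g)\le1$, so the negative parts of their logarithms have tails at most $e^{-t}$. Hence, for every $w$,
$$\mathbb E_1\log^2f,\ \ \mathbb E_0\log^2g\ \le\ v:=2+\log^2(1+1/\epsilon).$$

**The likelihood ratio of a run.** Let $Q$ be the pseudo-null with the true law of $z$, with $F(z,u)\sim q(y\mid z)$, and with kernel $\nu$ evaluated at $w=(F(z,u),z)$. Generate the true experiment with the same labels, using $p_1$ for real covariates and $p_0$ for calls. After $k$ calls, the likelihood ratio of the history, including labels, is
$$\Lambda_k=\prod_{i=1}^nf(x_i,w_i)\prod_{t=1}^kg(\tilde x_t,\tilde w_t).$$
Here $\tilde w_t$ is determined by the $t$th location and its label. Under the true experiment, given the past and $\tilde w_t$, the term $\log g(\tilde x_t,\tilde w_t)$ has mean in $[0,\lambda]$ and second moment at most $v$. This holds wherever the call is made.

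**Part (a).** Lemma 2 gives $\mathbb E[S/\Lambda_N]\le\mathbb E_QS\le1$. Since $\mathbb EN<\infty$, the variable $\log\Lambda_N$ is integrable, and summing conditional means gives $\mathbb E\log\Lambda_N\le na+\lambda\mathbb EN$. By Jensen's inequality and eq. (8),
$$\mathbb E\log S\le nC(M)+n\epsilon(1+M).$$
Let $\epsilon\downarrow0$.

**Part (b).** Take $\epsilon=1/n$ and $N'=\min(N,\lfloor nM\rfloor)$. Centre each term of $\log\Lambda_{N'}$ at its conditional mean. By eq. (8),
$$\log\Lambda_{N'}\le nC(M)+1+M+W,$$
where $W$ is a stopped martingale with $\mathbb EW^2\le n(1+M)v$. With $T=nC(M)+1+M+t$,
$$\mathbb P(\text{reject},\,N\le nM)\le e^TQ(\text{reject})+\mathbb P(W>t).$$
Apply lemma 2 and Chebyshev's inequality. ∎

### A.6 Proof of prop. 5

**Part (b).** Let $\mathcal Q=\{\mu(dw)\,\kappa(dx\mid z)\}$, with $\mu$ arbitrary. This is a convex set of null scenarios sharing the true sampler. The probability of rejection given the test points is therefore the same function $\varphi_n$ under $P_1$ and under every law in $\mathcal Q$.

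Put $A=\mathbb E_0L^\gamma$, $s=L^\gamma/A$ and $\mu(dw)\propto A^{1+\rho}q(dw)$. Since $L=A^{1+\rho}s^{1+\rho}$, this gives a $\rho$-pair for $P_1$ with value $\Phi_\infty(\rho)$. Apply lemma 3(iii).

**Part (c).** The function $C$ is concave and nondecreasing with supremum above $r$. Hence $C(M)<r$ for $0<M<M^*(r)$. Prop. 4(b), with $t=n\{r-C(M)\}/2$, gives $\mathbb P(\text{reject},\,N\le nM)\to0$. So $\mathbb P(N>nM)\to1$, and the claim follows as $M\uparrow M^*(r)$.

**Part (a): validity.** Regard $\bar S_n$ as defined on every run. It is an e-value, and $S'$ is an e-value conditionally on step 1. The output is at most their average.

**Part (a): number of draws.** Fix $\delta>0$. By lemma 1 and the density of step functions, the list has a fixed design $k^*$ with gain above $r$ and $\mathbb Em_{k^*}\le M^*(r)+\delta$.

All terms averaged in step 1 are $O(\log^2n)$. By Hoeffding's inequality and a union bound, all the averages are within $\delta_n$ of their means, except with probability $o(1/n)$. On that event, for large $n$, design $k^*$ is eligible. The chosen design then has gain at least $r+2\delta_n$ and mean allocation at most $M^*(r)+\delta+2\delta_n$.

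Given such an outcome of step 1, $\log S'$ is a sum of iid terms of size $O(\log^2n)$. For large $n$, its mean is at least
$$(n-\lceil\sqrt n\rceil)(r+2\delta_n)\ge nr+\log2+n\delta_n.$$
A second use of Hoeffding's inequality shows that step 3 draws new data with probability $o(1/n)$. Steps 2 and 3 make at most $n\log n$ and $n^2$ calls. Therefore
$$\mathbb EN\le\lceil\sqrt n\rceil+n\{M^*(r)+\delta+2\delta_n\}+(n\log n+n^2)\,o(1/n).$$
Divide by $n$, and let $n\to\infty$ and then $\delta\downarrow0$.

**Part (a): miss exponent.** A miss implies $\bar S_n<2e^{nr}$. Fix $\rho>0$, and put $h=[L]_c^\gamma$ and $\ell=h/\mathbb E_0h\in[c^{-2},c^2]$. As $M\to\infty$, $f\to\ell$ uniformly. Since $\mathbb E_0\ell=1$, we also have $\mathbb E_0g^{-\rho}=1+O(M^{-2})$ uniformly in $w$. Hence
$$\Psi_M(\ell)\to\mathbb E\big[(\mathbb E_0h)^\rho\,\mathbb E_0(Lh^{-\rho})\big].$$
Both $h$ and $Lh^{-\rho}$ are at most $1+L$, and both tend to $L^\gamma$ as $c\to\infty$. The right side therefore tends to $e^{-\Phi_\infty(\rho)}$.

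By eq. (5), for every $\delta>0$ there is a fixed step function $\ell_k$ with $\limsup_n\Psi_n(\ell_k)\le e^{-\Phi_\infty(\rho)}+\delta$. Eq. (6) with $M=n$ now gives the exponent $\mathcal E_\infty(r)$.

Finally, since $J_M\to I$, we can choose $M$ and $r'$ with $r<r'<J_M$. Part (b), applied to the test of prop. 2(a) at rate $r'$, gives
$$\mathcal E_\infty(r)\ge\mathcal E_\infty(r'-)\ge\mathcal E_M(r')>0.\qquad∎$$
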